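# Imitation under All Lipschitz Convex Regularizers at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized inverse reinforcement learning fixes a convex regularizer in advance, and its guarantees refer to that choice. We show that imitation is possible without making the choice, and we determine the cost. Consider known finite MDPs with $K$ actions and linear rewards whose parameters and features have bounded norm. From $T$ state–action pairs of an arbitrary stationary demonstrator, a mirror descent algorithm finds one policy whose normalized regularized return is at least the demonstrator's minus $\tilde O(T^{-2/(K+2)})$. This holds simultaneously for all such rewards and all convex regularizers with a bounded Lipschitz constant. Smoothness, strong convexity and separability are not assumed. The exponent is optimal, even when the demonstrator is optimal and the reward is known. For $K\ge3$, the same run attains the optimal rate $\tilde O(T^{-2/(K+1)})$ for regularizers with Lipschitz gradients. The bounds do not depend on the number of states, the feature dimension or the discount factor. Constants depend on $K$, and the running time is polynomial for fixed $K$.

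## 1 Introduction

A robust imitation method should not depend on a guess about how the demonstrator randomizes. In regularized inverse reinforcement learning (IRL), that guess is a convex function $\Omega$ of the action distribution [2, 3]. Negative Shannon entropy gives a Boltzmann demonstrator, and Tsallis regularizers give sparse ones. A penalty for leaving a convex set describes a demonstrator who respects constraints on expected costs. Conclusions drawn by IRL can be very sensitive to an error in this model [4].

Han et al. [1] derived a mirror descent (MD) reward update for a general $\Omega$ and tested five choices. Their analysis takes one known, strongly convex $\Omega$ with a Lipschitz gradient, together with a stream of estimates of the expert policy. It leaves a basic question open: **can one policy, learned from sampled actions, be as good as the demonstrator under all regularizers at once, and how many samples does that take?**

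We answer this for Lipschitz convex regularizers, linear rewards and known dynamics. For a fixed number $K$ of actions, $\tilde\Theta(\varepsilon^{-(K+2)/2})$ state–action pairs are necessary and sufficient for accuracy $\varepsilon$. The difficulty is that $\Omega$ may have kinks along unknown curved surfaces, where its regularized reward is discontinuous. Table 1 places the result among earlier ones.

**Table 1.** A technical overview. Rates omit logarithms and other parameters, and each refers to the error criterion of the cited work.

| Work | Dynamics | Regularizers or losses | Rate |
|---|---|---|---|
| Apprenticeship learning [5] | yes | none | $T^{-1/2}$ |
| MD-AIRL [1] | yes | one, known and smooth | $T^{-1}$, given policy estimates |
| Min-max IRL [7] | yes | Shannon entropy | $T^{-1}$ |
| Binary omniprediction [13] | no | infinite families, $K=2$ | $T^{-1/2}$ |
| Multiclass omniprediction [14] | no | infinite families | $T^{-1/(K+1)}$ |
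| **This paper** | yes | all Lipschitz convex | $T^{-2/(K+2)}$, optimal |

**Our contributions.** All statements are for fixed $K$, in the setting of Section 3.

- We show that a nonsmooth regularized reward can be replaced by a combination of indicators of parallelepipeds, with a bound on its weight that gives the optimal rate (Section 4).
- We prove upper and lower regret bounds of order $T^{K/(K+2)}$ that match up to logarithms. We also obtain matching bounds for regularizers of lower order and, when $K\ge3$, for smooth regularizers (Section 5).
- We give one polynomial-time algorithm that attains all of these upper bounds. Its discriminator sees the agent's action distribution and uses no regularizer (Section 6).

As a by-product, $\tilde O(\varepsilon^{-(K+2)/2})$ rounds suffice for multiclass omniprediction with bounded generalized linear losses, if forecasts are post-processed by approximate best responses.

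## 2 Related Works

**Mirror descent.** The reward operator $\Psi_\Omega$ is due to Jeon et al. [2], and Han et al. [1] run MD in its range. We use approximate versions of this operator in the analysis only. Our inner loop is the statewise exponential-weights method of Even-Dar et al. [10].

**Imitation learning.** Syed and Schapire [5] compete with an arbitrary demonstrator over a linear reward class, and Ho and Ermon [6] combine occupancy matching with entropy. Fast rates are known for a fixed regularized objective [7, 8], and logarithmic regret is known for inverse linear optimization [9]. These results concern one behavioral model at a time.

**Learning theory.** An omnipredictor serves many losses at once [11]. Gopalan et al. [12] obtain one by combining feature matching with a calibration condition, and our reduction is a version of their argument for occupancy measures. For two classes, Okoroafor et al. [13] reach regret $\tilde O(\sqrt T)$ by decomposing proper losses into thresholds; see also [15]. For $K$ classes, the best bound we know is that of Hu et al. [14], about $\varepsilon^{-(K+1)}$ rounds.

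Forecasts that are unbiased on a prescribed family of events are constructed in [16]. Our main step is to identify a family that suffices for every Lipschitz convex function at the optimal rate. The exponent $K/(K+2)$ also occurs in an upper bound on swap regret for one known decision problem of dimension $K-1$ [17]. Our geometric argument uses the log-Laplace transform behind the entropic barrier [18]. Its volume count is inspired by Dudley's approximation of convex bodies [19] and by coverings with Macbeath regions [20].

## 3 Background

Let $\Delta_k$ be the probability simplex in $\mathbb R^k$, and let the action set be $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. Norms are Euclidean unless marked, and $\|v\|_A=(v^\top Av)^{1/2}$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $K$.

Fix a discount factor $\gamma\in[0,1)$. For a stationary policy $\pi$, write $\pi^s=\pi(\cdot|s)$ and define its normalized occupancy measure by
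$$\rho_\pi(s,a)=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb P_\pi(s_i=s,\,a_i=a).$$

**Online imitation learning.** There are $T\ge2$ rounds, and round $t$ has three steps.

1. An adversary reveals a finite MDP, including its transitions and initial distribution, and features $\phi_t(s,a)\in\mathbb R^d$ of norm at most one.
2. The agent outputs a stationary policy $\pi_t$.
3. The adversary picks any stationary policy $\pi_{E,t}$. The agent observes one fresh pair $(s_t,a_t)\sim\rho_{\pi_{E,t}}$.

The adversary may use the whole past. For $\|\theta\|\le1$ and convex $\Omega:\Delta_K\to\mathbb R$, define the normalized return and the regret by
$$
J_t(\pi;\theta,\Omega)=\mathbb E_{(s,a)\sim\rho_\pi}\big[\langle\theta,\phi_t(s,a)\rangle-\Omega(\pi^s)\big],
$$
$$
R_T(\theta,\Omega)=\sum_{t=1}^T\big[J_t(\pi_{E,t};\theta,\Omega)-J_t(\pi_t;\theta,\Omega)\big].
$$

For differentiable $\Omega$, the regularized reward [2] and the Bregman divergence are
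$$
\Psi_\Omega(p)=\nabla\Omega(p)+\big(\Omega(p)-\langle\nabla\Omega(p),p\rangle\big)\mathbf 1,
\qquad
D_\Omega(y\|p)=\Omega(y)-\langle\Psi_\Omega(p),y\rangle .
$$

**Definition 1 (Regularizer classes).**

- $\mathcal B_k$ consists of the functions $p\mapsto\sup_{g\in G}\langle g,p\rangle$ on $\Delta_k$, where $G\subset[-1,1]^k$ is nonempty.
- For $2\le k\le K$, the class $\mathcal C_k$ of *regularizers of order $k$* is the convex hull of the functions $p\mapsto\Omega_0(Mp)$. Here $\Omega_0\in\mathcal B_k$ and $M$ is a column-stochastic $k\times K$ matrix.
- The *smooth class* $\mathcal C_{\rm sm}$ consists of the convex functions on $\mathbb R^K$ with a 1-Lipschitz gradient, $\Omega(0)=0$ and $\|\nabla\Omega(0)\|\le1$.

Up to an additive constant, $3L\,\mathcal C_K$ contains every convex function on $\Delta_K$ that is $L$-Lipschitz in $\ell_1$. To see this, shift the function so that $|\Omega|\le L$. It has a subgradient in $[-L,L]^K$ at every point, and the corresponding vectors $\Psi_\Omega(p)$ lie in $[-3L,3L]^K$. Separable regularizers $\sum_a\omega(p_a)$ with Lipschitz convex $\omega$ have order two after scaling.

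## 4 Imitation as a Discrepancy Problem

**Approximate regularized rewards.** The vector $\Psi_\Omega(p)$ defines a linear minorant of $\Omega$ that is tight at $p$. Approximate tightness is enough for imitation, and it allows us to remove discontinuities.

**Definition 2 (Reward fields).** A map $g:\Delta_k\to\mathbb R^k$ is an *$\varepsilon$-reward field* for $\Omega$ if, for all $p,y\in\Delta_k$,
$$
\langle g(p),y\rangle\le\Omega(y)
\qquad\text{and}\qquad
\Omega(p)\le\langle g(p),p\rangle+\varepsilon .
$$

Suppose that $g_a(\pi^s)$ has the same mean under $\rho_\pi$ and $\rho_{\pi_E}$. The two inequalities then give
$$\mathbb E_{\rho_\pi}\Omega(\pi^s)\le\mathbb E_{\rho_{\pi_E}}\Omega(\pi_E^s)+\varepsilon.$$
The agent therefore need not estimate $\pi_E$. It has to match the features, and it has to match the two laws of the pair $(\pi^s,a)$ well enough to integrate reward fields. The following condition suffices for the latter.

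**Definition 3 (Balanced measures).** A signed measure $Z$ on a finite subset of $\mathbb R^k$ is *$\Lambda$-balanced* if there is a nonnegative measure $N$ of mass at most $2T$ such that
$$|Z(E)|\le4\big(\sqrt{\Lambda N(E)}+\Lambda\big)$$
for every intersection $E$ of at most $2k$ closed halfspaces.

The image of a $\Lambda$-balanced measure under a linear map into a space of no larger dimension is again $\Lambda$-balanced.

**Lemma 1 (Reward fields with small discrepancy).** *Let $2\le k\le K$ and $\Omega\in\mathcal B_k$, and let $\beta\ge1$ be a power of two. There is a $(2k/\beta)$-reward field $g:\Delta_k\to[-2,2]^k$ for $\Omega$ with the following property. For every $\Lambda$-balanced $Z$ supported in $\Delta_k$ and every coordinate $i$,*
$$
\Big|\int g_i\,dZ\Big|\lesssim(1+\log\beta)\Big(\sqrt{\Lambda T}\,\beta^{(k-2)/4}+\Lambda\,\beta^{(k-2)/2}\Big).
$$

The field is the mean of a Gibbs distribution over the linear minorants of $\Omega$, at inverse temperature $\beta$. Each doubling of $\beta$ changes it by a sum of smooth bumps, which are thin across a kink and long along it. There may be about $\beta^{(k-1)/2}$ bumps, but a volume argument shows that their heights sum to $O(\beta^{(k-2)/2})$. This saving of one dimension gives the optimal exponent. The proof is in Appendix A.1.

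## 5 Regret Analyses

Our first theorem gives one event on which the agent competes under every reward and regularizer in these classes.

**Theorem 1 (Upper bounds).** *Let $\delta\in(0,1/2]$. In the protocol of Section 3, with probability at least $1-\delta$, Algorithm 1 satisfies the following for all $\|\theta\|\le1$.*

*(a) For all $2\le k\le K$ and all $\Omega\in\mathcal C_k$,*
$$R_T(\theta,\Omega)\lesssim T^{k/(k+2)}\log^{3/2}(T/\delta).$$

*(b) If $K\ge3$, then for all $\Omega\in\mathcal C_{\rm sm}$,*
$$R_T(\theta,\Omega)\lesssim T^{(K-1)/(K+1)}\log^{3/2}(T/\delta).$$

*For fixed $K$, the number of real arithmetic operations is polynomial in $T$, $d$, $(1-\gamma)^{-1}$ and the number of states.*

The bounds scale linearly with the size of the regularizer, since $R_T(\theta,L\Omega)=L\,R_T(\theta/L,\Omega)$ for $L\ge1$. Changing $\Omega$ uniformly by at most $\varepsilon$ changes the regret by at most $2T\varepsilon$. Hence the regret is $o(T)$ for every continuous convex $\Omega$. It is $\tilde O(\sqrt T)$ for negative Shannon entropy, as one sees by replacing $x\log x$ with its tangent below $x=1/T$.

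None of the exponents in Theorem 1 can be improved, even in a much easier setting.

**Theorem 2 (Lower bounds).** *Fix $\gamma$, $T$ and $2\le k\le K$. There is one MDP, with $d=1$ and known $\theta=1$, such that every agent has*
$$\mathbb E\,R_T(\theta,\Omega)\gtrsim T^{k/(k+2)}$$
*for some $\Omega\in\mathcal C_k$ and a fixed demonstrator that is optimal for $(\theta,\Omega)$. The same statement holds for $\mathcal C_{\rm sm}$ with the bound $T^{(K-1)/(K+1)}$.*

*After division by $T$, both bounds also hold for the expected suboptimality of any policy computed from $T$ independent pairs.*

**Offline imitation.** Averaging occupancy measures turns the regret bound into a guarantee for one policy. This policy also controls the Bregman cost of [1], measured against the expert itself.

**Corollary 1 (One policy for all regularizers).** *Suppose the MDP, the features and the demonstrator $\pi_E$ are fixed. Let $\hat\pi$ have occupancy measure $\frac1T\sum_t\rho_{\pi_t}$. With probability at least $1-\delta$, for all $\|\theta\|\le1$ and $\Omega\in\mathcal C_K$,*
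$$J(\pi_E;\theta,\Omega)-J(\hat\pi;\theta,\Omega)\lesssim T^{-2/(K+2)}\log^{3/2}(T/\delta).$$
*For $K\ge3$ and $\Omega\in\mathcal C_{\rm sm}$, the exponent is $-2/(K+1)$. If $\Omega$ is differentiable and $\pi_E$ is optimal for $(\theta,\Omega)$ from every state, the same bounds hold for $\mathbb E_{\rho_{\hat\pi}}D_\Omega(\hat\pi^s\|\pi_E^s)$.*

**Omniprediction.** Let $\omega:[-1,1]^K\to[-1,1]$ be continuous and convex. Its generalized linear loss is $\ell_\omega(z,a)=\omega(z)-z_a$. In each round, a forecaster sees a context $x_t$ with $\|x_t\|\le1$, announces a distribution $\lambda_t$ over $\Delta_K$, and then sees an arbitrary label $a_t$.

**Corollary 2 (Multiclass omniprediction).** *There are a forecaster and maps $z_\omega:\Delta_K\to[-1,1]^K$, each depending only on $\omega$ and $T$, with the following guarantee. With probability at least $1-\delta$, for all $\omega$ and all matrices $B$ of Frobenius norm at most one,*
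$$
\sum_t\Big[\mathbb E_{p\sim\lambda_t}\ell_\omega(z_\omega(p),a_t)-\ell_\omega(Bx_t,a_t)\Big]
\lesssim T^{K/(K+2)}\log^{3/2}(T/\delta).
$$

Here $z_\omega(p)$ is an $O(T^{-2/(K+2)})$-approximate best response to $p$. We do not claim this bound for exact best responses, and Theorem 2 is a lower bound for imitation only. The proofs are in Appendices A.2–A.4.

## 6 Algorithm: Mirror Descent with a Polyhedral Discriminator

**Tests.** Let $\Gamma=\{p\in\Delta_K:Tp\in\mathbb Z^K\}$. Fix a rounding map $p\mapsto[p]\in\Gamma$ with $\|[p]-p\|_1\le K/T$. Let $\mathcal E$ be the family of subsets of $\Gamma$ cut out by at most $2K$ closed halfspaces. A test $j$ is a triple
$$(E_j,a_j,b_j)\in\mathcal E\times\mathcal A\times\{\pm2^{-l}:1\le l\le\lceil\log_2T\rceil\}.$$

Halfspaces have VC dimension $K+1$, so Sauer's lemma gives $T^{O(K^3)}$ tests, with an absolute constant in the exponent. The subsets cut out by one halfspace can be listed by adding one grid point at a time and checking separability with a linear program.

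**Discriminator.** The algorithm stores a weight $w_j>0$ for every test and a vector $U\in\mathbb R^d$. Put
$$\Phi(U)=\cosh\Big(\frac{\|U\|}{2\sqrt T}\Big),\qquad W=\Phi(U)+\sum_jw_j.$$
In round $t$, the discriminator is
$$
f_t(s,p,a)=\frac1W\Big(\langle\nabla\Phi(U),\phi_t(s,a)\rangle+\sum_jw_jb_j\,\mathbb I\{p\in E_j,\ a=a_j\}\Big).
\tag{1}
$$
It takes values in $[-1,1]$.

**Algorithm 1.** Initialize $w_j=1$ and $U=0$. Set $\eta=(1-\gamma)^2/T$ and $n=\lceil2T^2\log K/(1-\gamma)^2\rceil$. For $t=1,\dots,T$:

1. Let $\pi_{t,1}$ be uniform. For $i=1,\dots,n$, compute the discounted action-value function $Q_{t,i}$ of $\pi_{t,i}$ for the reward $f_{t,i}(s,a)=f_t(s,[\pi_{t,i}^s],a)$. Take the MD step
$$\pi_{t,i+1}(a|s)\propto\pi_{t,i}(a|s)\exp\big(\eta Q_{t,i}(s,a)\big).$$
2. Output a stationary policy $\pi_t$ with occupancy measure $\frac1n\sum_{i=1}^n\rho_{\pi_{t,i}}$.
3. Observe $(s_t,a_t)$. With $i$ uniform on $\{1,\dots,n\}$, form two probability measures on $\Gamma\times\mathcal A$:
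   - $\mu_t$ is the law of $([\pi_{t,i}^{s_t}],a_t)$, with the observed pair held fixed;
   - $\nu_t$ is the law of $([\pi_{t,i}^s],a)$ when $(s,a)\sim\rho_{\pi_{t,i}}$.
4. Put $u_t=\phi_t(s_t,a_t)-\mathbb E_{\rho_{\pi_t}}\phi_t$, and update
$$U\leftarrow U+u_t,\qquad w_j\leftarrow w_j\big(1+b_j(\mu_t-\nu_t)(E_j\times\{a_j\})\big).$$

## 7 Conclusions and Discussion

With known dynamics, bounded linear rewards and fixed $K$, imitation under all Lipschitz convex regularizers has minimax error $\tilde\Theta(T^{-2/(K+2)})$. For $K\ge3$, assuming smoothness improves the exponent by exactly as much as removing one action. One algorithm attains both rates.

The result has limitations. The running time is exponential in a power of $K$, and we report no experiments. The algorithm matches returns and does not identify $\theta$ or $\Omega$. Smaller classes, such as a single known regularizer, can admit faster rates than Theorem 1 gives them. We have not determined the optimal rate over all bounded convex regularizers, which can be arbitrarily steep at the boundary of the simplex.

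## A Proofs

### A.1 Proof of Lemma 1

We first bound the integral of a function that is smooth in a varying metric. The argument combines the standard partition of unity for such metrics [21, §1.4] with the representation behind the Koksma–Hlawka inequality.

Let $A(x)$ be a positive definite matrix for each $x\in\mathbb R^k$, and put $B(x,r)=\{y:\|y-x\|_{A(x)}\le r\}$. Call $A$ *slowly varying with radius $c_0\in(0,1]$* if
$$
y\in B(x,c_0)\quad\Longrightarrow\quad\tfrac12A(x)\preceq A(y)\preceq2A(x).
\tag{2}
$$
Set $r=c_0/(4\sqrt k)$. A *system of centers* for a finite set $X$ is a maximal subset $\{x_c\}\subset X$ whose ellipsoids $B(x_c,r)$ are pairwise disjoint.

**Lemma 2 (Patching).** *Let $Z$ be $\Lambda$-balanced on $X$, let $A$ satisfy (2), and let $\{x_c\}$ be a system of centers. Suppose that $h:\mathbb R^k\to\mathbb R$ is smooth and that*
$$|D^jh(y)[v_1,\dots,v_j]|\le\alpha_c\prod_{l=1}^j\|v_l\|_{A(x_c)}$$
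*for all $c$, all $y\in B(x_c,c_0)$ and all $0\le j\le k$. Then*
$$\Big|\int h\,dZ\Big|\lesssim\Big(\Lambda T\sum_c\alpha_c^2\Big)^{1/2}+\Lambda\sum_c\alpha_c .$$

*Proof.* Introduce coordinates $z_c(y)=A(x_c)^{1/2}(y-x_c)/r$ and parallelepipeds
$$P_c=\{y:z_c(y)\in[-4,4]^k\}\subset B(x_c,c_0).$$

*Covering.* Let $x\in X$. By maximality, $B(x,r)$ meets some $B(x_c,r)$. Applying (2) at a common point gives $A(x_c)\preceq4A(x)$. Hence $\|z_c(x)\|\le3$.

*Overlap.* If $y\in P_c$, then $A(y)$ and $A(x_c)$ agree within a factor of two. So $B(x_c,r)$ lies in $B(y,\sqrt2(c_0+r))$ and has volume at least $2^{-k/2}\operatorname{vol}B(y,r)$. These ellipsoids are disjoint. Each $y$ therefore lies in $O(1)$ of the sets $P_c$, and $\sum_cN(P_c)\lesssim T$.

*Partition of unity.* Fix a smooth $\chi:\mathbb R^k\to[0,1]$ that equals one on $[-3,3]^k$ and has compact support in $(-4,4)^k$. Order the centers and put
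$$\chi_c=\chi\circ z_c,\qquad\zeta_c=\chi_c\prod_{c'<c}(1-\chi_{c'}).$$
Then $\sum_c\zeta_c=1-\prod_c(1-\chi_c)$, which equals one on $X$.

Near any point of $P_c$, only $O(1)$ factors of $\zeta_c$ are nonconstant. Their matrices $A(x_{c'})$ agree with $A(x_c)$ within a factor of four. So the derivatives of $\zeta_c$ of order at most $k$, taken in the coordinates $z_c$, are $O(1)$.

*Representation by indicators.* Let $h_c$ be the function $\zeta_ch$ written in the coordinates $z_c$. It has compact support in $(-4,4)^k$, and $|\partial_1\cdots\partial_kh_c|\lesssim\alpha_c$. For every $z\in\mathbb R^k$, the fundamental theorem of calculus gives
$$
h_c(z)=\int_{[-4,4]^k}\partial_1\cdots\partial_kh_c(z')\;\mathbb I\{z'_l\le z_l\le4\text{ for all }l\}\,dz'.
$$
Each indicator describes a subset of $P_c$ cut out by $2k$ halfspaces. Therefore
$$\Big|\int\zeta_ch\,dZ\Big|\lesssim\alpha_c\big(\sqrt{\Lambda N(P_c)}+\Lambda\big).$$
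Sum over $c$ and apply the Cauchy–Schwarz inequality. ∎

Now fix $\Omega\in\mathcal B_k$ and define
$$
\mathcal G=\{g\in[-2,2]^k:\langle g,y\rangle\le\Omega(y)\text{ for all }y\in\Delta_k\},
\qquad
F(x)=\log\int_{\mathcal G}e^{\langle g,x\rangle}\,dg .
$$
The set $\mathcal G$ is compact and convex. It contains $[-2,-1]^k$, so it has nonempty interior. It also contains the set that defines $\Omega$, so $\max_{g\in\mathcal G}\langle g,p\rangle=\Omega(p)$ on $\Delta_k$.

The density $e^{\langle g,x\rangle-F(x)}$ on $\mathcal G$ is log-concave. Its mean is $\nabla F(x)\in\mathcal G$, and its covariance is $\Sigma(x)=\nabla^2F(x)\succ0$. Since $\mathcal G$ is bounded, $\|\Sigma(x)\|\lesssim1$.

**Lemma 3 (Gibbs smoothing).** *The following hold for every $x\in\mathbb R^k$, with constants independent of $\Omega$.*

*(i) $\max_{g\in\mathcal G}\langle g,x\rangle-\langle\nabla F(x),x\rangle\le2k$, and $\|x\|_{\Sigma(x)}\lesssim1$.*

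*(ii) $|D^jF(x)[v_1,\dots,v_j]|\lesssim\prod_l\|v_l\|_{\Sigma(x)}$ for $2\le j\le k+1$.*

*(iii) $\Sigma(sx)\preceq O(1)\,\Sigma(x)$ for $1\le s\le2$.*

*(iv) For every $b\ge1$, the field $A=\Sigma+b^{-2}I$ is slowly varying, with a radius $c_0$ that depends only on $k$.*

*Proof.* (i) Let $g^*$ be a maximizer and put $Y(g)=\langle g^*-g,x\rangle\ge0$. The map $g\mapsto(g+g^*)/2$ sends $\mathcal G$ into itself and halves $Y$. Hence
$$\int_{\mathcal G}e^{-Y}\ge2^{-k}\int_{\mathcal G}e^{-Y/2}.$$
Under the Gibbs density, this says that $\mathbb Ee^{Y/2}\le2^k$. Jensen's inequality gives $\mathbb EY\le2k$. Also $\|x\|_{\Sigma(x)}^2=\operatorname{Var}Y\le\mathbb EY^2\le8\cdot2^k$.

(ii) We use two standard facts [22]. Linear images of log-concave laws are log-concave. For each $j$ there is $C_j$ such that every log-concave real variable $\xi$ satisfies
$$(\mathbb E|\xi-\mathbb E\xi|^j)^{1/j}\le C_j(\operatorname{Var}\xi)^{1/2}.$$
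The derivative in (ii) is the joint cumulant of the variables $\langle v_l,g\rangle$. It is a fixed linear combination of products of centered mixed moments, and each variable occurs once in each product. Hölder's inequality gives the claim.

(iii) By (i) and (ii), for $v\ne0$ and $s\in[1,2]$,
$$\Big|\frac d{ds}\log\big(v^\top\Sigma(sx)v\big)\Big|\lesssim\|x\|_{\Sigma(sx)}\le\|sx\|_{\Sigma(sx)}\lesssim1.$$
Integrate over $s$.

(iv) Let $y\ne x$, $x_s=x+s(y-x)$ and $q(s)=\|y-x\|_{A(x_s)}$. By (ii), there is $C\ge1$ such that, for every $v\ne0$,
$$\Big|\frac d{ds}\log\big(v^\top A(x_s)v\big)\Big|\le Cq(s).$$
Taking $v=y-x$ gives $|(1/q)'|\le C/2$. Put $c_0=(\log2)/(2C)$. If $q(0)\le c_0$, then $q\le2c_0$ on $[0,1]$. The displayed derivative is then at most $\log2$, which proves (2). ∎

The next lemma is the volume estimate that determines the exponent.

**Lemma 4 (Total height).** *Let $b\ge1$ and $A=\Sigma+b^{-2}I$. Every system of centers in $b\Delta_k$ satisfies*
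$$\sum_c\|A(x_c)\|^{1/2}\lesssim b^{(k-2)/2}.$$

*Proof.* The map $x\mapsto\nabla F(x)+x/b$ is the gradient of a strongly convex function, so it is injective. Its Jacobian determinant is $\det(\Sigma(x)+I/b)$.

We have $\|x_c\|\le b$ and $A\succeq b^{-2}I$. So the disjoint ellipsoids $B(x_c,r)$ lie in the Euclidean ball of radius $2b$. Their images are therefore disjoint subsets of $[-4,4]^k$.

On $B(x_c,r)$, the matrix $\Sigma+I/b=A+(b^{-1}-b^{-2})I$ is at least half its value at $x_c$. The volume of this ellipsoid is a constant multiple of $(\det A(x_c))^{-1/2}$. Let $\lambda_{c,1}\ge\dots\ge\lambda_{c,k}$ be the eigenvalues of $\Sigma(x_c)$. The change-of-variables formula gives
$$
\sum_c\prod_{l=1}^k\frac{\lambda_{c,l}+b^{-1}}{(\lambda_{c,l}+b^{-2})^{1/2}}\lesssim1.
\tag{3}
$$

Each factor is at least $(\lambda_{c,l}+b^{-1})^{1/2}$. Thus the first factor is at least $\|A(x_c)\|^{1/2}$, and each of the $k-2$ middle factors is at least $b^{-1/2}$.

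For the last factor, Lemma 3(i) and $\|x_c\|^2\ge b^2/k$ give
$$\lambda_{c,k}\le\frac{x_c^\top\Sigma(x_c)x_c}{\|x_c\|^2}\lesssim b^{-2}.$$
So the last factor is bounded below by a positive constant. Substituting these bounds into (3) proves the lemma. ∎

*Proof of Lemma 1.* Put $g(p)=\nabla F(\beta p)\in\mathcal G$. By Lemma 3(i), this is a $(2k/\beta)$-reward field. Fix a coordinate $i$ and let $h(x)=\partial_iF(2x)-\partial_iF(x)$. Then
$$
g_i(p)=\partial_iF(p)+\sum_{b\in\{1,2,4,\dots\},\ b<\beta}h(bp).
\tag{4}
$$

The first term has bounded derivatives up to order $k$. Apply Lemma 2 with $A=I$ and $c_0=1$, for which there are $O(1)$ centers. Its integral is $O(\sqrt{\Lambda T}+\Lambda)$.

For the other terms, we have
$$|D^jh(x)[v_1,\dots,v_j]|\lesssim\|\Sigma(x)\|^{1/2}\prod_l\|v_l\|_{\Sigma(x)}\qquad(0\le j\le k).$$
For $j\ge1$ this follows from Lemma 3(ii) and (iii). For $j=0$, write $h(x)=\int_1^2e_i^\top\Sigma(sx)x\,ds$ and use the Cauchy–Schwarz inequality with Lemma 3(i) and (iii).

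Apply Lemma 2 to the image of $Z$ under $p\mapsto bp$, with $A=\Sigma+b^{-2}I$. By (2), we may take $\alpha_c=O(\|A(x_c)\|^{1/2})$, which is $O(1)$. Lemma 4 then gives $\sum_c\alpha_c^2\lesssim\sum_c\alpha_c\lesssim b^{(k-2)/2}$. Hence
$$\Big|\int h(bp)\,dZ(p)\Big|\lesssim\sqrt{\Lambda T}\,b^{(k-2)/4}+\Lambda b^{(k-2)/2}.$$
Summing over the $\log_2\beta$ scales in (4) completes the proof. ∎

### A.2 Proof of Theorem 1

We first record why occupancy measures may be averaged. An average $\bar\rho$ of occupancy measures satisfies the Bellman flow equations. It is therefore the occupancy measure of the policy $\bar\pi(a|s)=\bar\rho(s,a)/\bar\rho(s)$, defined arbitrarily where $\bar\rho(s)=0$. At each visited state, $\bar\pi^s$ is the occupancy-weighted mean of the original action distributions. By Jensen's inequality, **the return of $\bar\pi$ is at least the average return, for every convex $\Omega$.**

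**Lemma 5 (Inner loop).** *In every round $t$, every stationary policy $\pi'$ satisfies*
$$\frac1n\sum_{i=1}^n\langle\rho_{\pi'}-\rho_{\pi_{t,i}},f_{t,i}\rangle\le\frac1T.$$

*Proof.* By the performance difference identity, the $i$-th term equals
$$\mathbb E_{s\sim\rho_{\pi'}}\big\langle\pi'^{\,s}-\pi_{t,i}^s,\,Q_{t,i}(s,\cdot)\big\rangle.$$
Exponential weights, applied to any sequence of gains in $[-L,L]^K$, has regret at most $\log K/\eta+\eta nL^2/2$ [23, Theorem 2.2]. Apply this at each state with $L=(1-\gamma)^{-1}$. After division by $n$, each of the two terms is at most $1/(2T)$. ∎

Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $(s_t,a_t)$. Put $\bar\mu_t=\mathbb E_t\mu_t$ and $\bar u_t=\mathbb E_tu_t$, and define
$$Z=\sum_t(\mu_t-\nu_t),\qquad Z'=\sum_t(\bar\mu_t-\mu_t).$$

**Lemma 6 (Balance).** *There is $\Lambda\lesssim\log(T/\delta)$ such that the following holds with probability at least $1-\delta$. For every action $a$, the measures $Z(\cdot\times\{a\})$ and $Z'(\cdot\times\{a\})$ are $\Lambda$-balanced. Moreover,*
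$$\Big\|\sum_tu_t\Big\|+\Big\|\sum_t\bar u_t\Big\|\lesssim\Lambda\sqrt T.$$

*Proof.* We have $\nabla^2\Phi\preceq\Phi I/(4T)$ and $\|u_t\|\le2$. Along a step of this length, $\Phi$ grows by a factor of at most $e$. Taylor's theorem gives
$$\Phi(U+u_t)\le(1+2/T)\Phi(U)+\langle\nabla\Phi(U),u_t\rangle .$$

Let $W_t$ be the value of $W$ after round $t$. By (1) and the weight update,
$$
W_t\le W_{t-1}\Big(1+\frac2T+\frac1n\sum_i\big[f_{t,i}(s_t,a_t)-\langle\rho_{\pi_{t,i}},f_{t,i}\rangle\big]\Big).
$$
Lemma 5 with $\pi'=\pi_{E,t}$ gives $\mathbb E_tW_t\le(1+3/T)W_{t-1}$. Put $\Lambda=\log(2e^3W_0/\delta)$. Since $W_0$ is one plus the number of tests, $3\le\Lambda\lesssim\log(T/\delta)$. By Markov's inequality, $W_T\le e^\Lambda$ with probability at least $1-\delta/2$.

On this event, $\|\sum_tu_t\|\le2\sqrt T(\Lambda+1)$, and every final weight is at most $e^\Lambda$. Fix $E\in\mathcal E$ and $a\in\mathcal A$, and put
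$$N(E)=\sum_t(\mu_t+\nu_t)(E\times\{a\})\le2T.$$
We use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $(x-y)^2\le x+y$ for $x,y\in[0,1]$. Taking both signs of $b_j$ gives
$$|Z(E\times\{a\})|\le\Lambda/b+bN(E)$$
for every positive value $b$ used by the tests.

If $N(E)\le4\Lambda$, the choice $b=1/2$ gives the bound $4\Lambda$. Otherwise $\sqrt{\Lambda/N(E)}$ lies in $[T^{-1/2},1/2)$. Some available $b$ is then within a factor of two below it, which gives the bound $3\sqrt{\Lambda N(E)}$. This proves the claim for $Z$.

For the analysis only, run the same updates with $(\bar\mu_t,\mu_t,\bar u_t-u_t)$ in place of $(\mu_t,\nu_t,u_t)$. The vector increments again have norm at most two, and all linear terms now have conditional mean zero. The same argument bounds $Z'$ and $\sum_t(\bar u_t-u_t)$ with probability at least $1-\delta/2$. A union bound finishes the proof. ∎

*Proof of Theorem 1.* Work on the event of Lemma 6, which does not involve $\theta$ or $\Omega$. For a measure $\mu$ on $\Gamma\times\mathcal A$, write $\mu(g)=\int g_a(p)\,d\mu(p,a)$.

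Let $\Omega$ be convex and $O(1)$-Lipschitz on $\Delta_K$, and let $g$ be an $\varepsilon$-reward field for it with $O(1)$ entries. The first inequality of Definition 2 gives
$$\mathbb E_{\rho_{\pi_{E,t}}}\Omega(\pi_{E,t}^s)\ge\bar\mu_t(g).$$
The second inequality, Jensen's inequality and the rounding bound give
$$
\mathbb E_{\rho_{\pi_t}}\Omega(\pi_t^s)\le\frac1n\sum_i\mathbb E_{\rho_{\pi_{t,i}}}\Omega(\pi_{t,i}^s)\le\nu_t(g)+\varepsilon+O(1/T).
\tag{5}
$$
The difference in expected rewards is $\langle\theta,\bar u_t\rangle$. Summing over rounds yields
$$
R_T(\theta,\Omega)\le|Z(g)|+|Z'(g)|+T\varepsilon+O(\Lambda\sqrt T).
\tag{6}
$$

**(a)** The regret is affine in $\Omega$, so it suffices to treat $\Omega(p)=\Omega_0(Mp)$ with $\Omega_0\in\mathcal B_k$. Let $g^0$ be the field of Lemma 1 for $\Omega_0$. Then $g(p)=M^\top g^0(Mp)$ is a $(2k/\beta)$-reward field for $\Omega$.

Each $g_a(p)$ is a fixed convex combination of the coordinates of $g^0(Mp)$. The images under $M$ of $Z(\cdot\times\{a\})$ and $Z'(\cdot\times\{a\})$ are $\Lambda$-balanced. Lemma 1 and (6) therefore give
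$$
R_T\lesssim\frac T\beta+(1+\log\beta)\Big(\sqrt{\Lambda T}\,\beta^{(k-2)/4}+\Lambda\beta^{(k-2)/2}\Big)+\Lambda\sqrt T .
$$
Take $\beta$ to be the power of two in $[T^{2/(k+2)},2T^{2/(k+2)})$. Both $T/\beta$ and $\sqrt T\beta^{(k-2)/4}$ are of order $T^{k/(k+2)}$. Also $(1+\log\beta)\beta^{(k-2)/2}\le\beta^{k/2}\lesssim T^{k/(k+2)}$. This proves (a).

**(b)** Let $\Omega\in\mathcal C_{\rm sm}$. For $0<\tau\le1$, put $\Omega_\tau(x)=\mathbb E\,\Omega(x+\tau\xi)$ with $\xi\sim\mathcal N(0,I_K)$. This function is convex, and
$$
0\le\Omega_\tau-\Omega\le K\tau^2/2,\qquad
\|\nabla\Omega_\tau-\nabla\Omega\|\lesssim\tau,\qquad
\|D^j\Omega_\tau\|\lesssim\tau^{2-j}\quad(2\le j\le K+1).
$$
The last bound follows by moving $j-2$ derivatives onto the Gaussian density, since the weak Hessian of $\Omega$ is bounded. Consequently $g=\Psi_{\Omega_\tau}-(K\tau^2/2)\mathbf 1$ is a $(K\tau^2/2)$-reward field with $O(1)$ entries.

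Take $\tau$ to be a negative power of two, and write $g$ as $\Psi_{\Omega_1}-(K\tau^2/2)\mathbf 1$ plus the differences $\Psi_{\Omega_\sigma}-\Psi_{\Omega_{2\sigma}}$ for $\sigma=\tau,2\tau,\dots,1/2$. The first term has bounded derivatives near $\Delta_K$, so by Lemma 2 it contributes $O(\sqrt{\Lambda T}+\Lambda)$ to (6).

Within distance one of $\Delta_K$, the difference at scale $\sigma$ has $j$-th derivatives $O(\sigma^{1-j})$ for $0\le j\le K$. Apply Lemma 2 with $A=\sigma^{-2}I$, $c_0=1$ and $\alpha_c=O(\sigma)$. The simplex has dimension $K-1$, so there are $O(\sigma^{1-K})$ centers. This scale therefore contributes
$$O\big(\sqrt{\Lambda T\sigma^{3-K}}+\Lambda\sigma^{2-K}\big).$$
For $K\ge3$ this is largest at $\sigma=\tau$, and there are $\log_2(1/\tau)$ scales. Choosing $\tau$ within a factor of two of $T^{-1/(K+1)}$ in (6) proves (b).

Finally, each round evaluates $n$ policies by solving linear systems and updates $T^{O(K^3)}$ weights. This gives the operation count. ∎

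### A.3 Proof of Theorem 2

Both constructions use $m$ absorbing states with a uniform initial distribution. For every $\gamma$, an observation consists of a uniform state and one action drawn at that state. The return is the average of the $m$ one-state objectives.

**A testing bound.** We use Assouad's method. Index the regularizers by $\sigma\in\{0,1\}^m$, and suppose that the following hold at each state $i$.

1. An optimal action distribution $y_i^{\sigma_i}$ depends only on $\sigma_i$, and the demonstrator uses it.
2. The suboptimality of $p$ is at least $L_i^{\sigma_i}(p)\ge0$, where $L_i^0(p)+L_i^1(p)\ge D$ for all $p$.
3. $\mathrm{KL}(y_i^0\|y_i^1)\le m/(2T)$.

The data laws for two vectors $\sigma$ that differ only in coordinate $i$ then have KL divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For any policy computed from at most $T$ observations, the two expected losses at state $i$ therefore sum to at least $D/2$.

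Averaging over $i$ and $\sigma$ gives expected suboptimality at least $D/4$. Summing over rounds before selecting $\sigma$ gives expected regret at least $TD/4$.

**The class $\mathcal C_k$.** The construction follows the classical cap packing for convex sets [19]. First take $K=k$, and let $\varepsilon\in(0,1)$. A maximal packing of the unit sphere of the $(k-1)$-dimensional space $\mathbf 1^\perp$ gives unit vectors $v_1,\dots,v_m\perp\mathbf 1$ with
$$\langle v_i,v_j\rangle\le1-\varepsilon\quad(i\ne j),\qquad m\gtrsim\varepsilon^{-(k-2)/2}.$$
Define
$$
c_i=\frac{1-\sigma_i\varepsilon}{4k},\qquad
y_i^{\sigma_i}=\frac{\mathbf 1}k+c_iv_i,\qquad
\Omega_\sigma(p)=\frac12\max\Big\{0,\ \max_j\langle v_j-c_j\mathbf 1,p\rangle\Big\}.
$$
Then $\Omega_\sigma\in\mathcal B_k$. Let the reward vector at state $i$ be $v_i/4$.

For $j\ne i$, we have $c_i\langle v_i,v_j\rangle\le(1-\varepsilon)/(4k)\le c_j$. Hence $\Omega_\sigma(y_i^{\sigma_i})=0$, and $y_i^{\sigma_i}$ has objective value $c_i/4$. Any $p$ with $x=\langle v_i,p\rangle$ has objective value at most
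$$\frac x4-\frac{(x-c_i)_+}2=\frac{c_i-|x-c_i|}4 .$$
So Conditions 1 and 2 hold with $D=\varepsilon/(16k)$.

All entries of $y_i^{\sigma_i}$ are at least $3/(4k)$. Bounding KL by $\chi^2$ gives $\mathrm{KL}(y_i^0\|y_i^1)\le\varepsilon^2$. Condition 3 therefore holds when $\varepsilon$ is a sufficiently small constant times $T^{-2/(k+2)}$. This proves the bound for $K=k$.

For $K>k$, let $M$ merge the actions $k,\dots,K$. Use the regularizers $\Omega_\sigma(Mp)$ and the rewards $M^\top v_i/4$, and let the demonstrator use only the first $k$ actions. The same argument applies to $Mp$.

**The class $\mathcal C_{\rm sm}$.** Fix a unit vector $v\perp\mathbf 1$. Fix a smooth function $f$, supported in the open unit ball of $\mathbb R^K$, with $f(x)=\langle v,x\rangle$ for $\|x\|\le1/2$. Choose $\kappa\in(0,1/8]$ with $\kappa\|\nabla^2f\|\le1/4$ everywhere.

For $\tau\le1/(4K)$, choose $m\gtrsim\tau^{-(K-1)}$ points $p_i\in\Delta_K$ whose entries are at least $1/(2K)$ and whose pairwise distances are at least $2\tau$. Define
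$$\Omega_\sigma(p)=\frac14\|p\|^2+\kappa\tau^2\sum_i\sigma_i\,f\Big(\frac{p-p_i}\tau\Big).$$
The bumps have disjoint supports and vanish near the origin. The Hessian of $\Omega_\sigma$ lies between $I/4$ and $3I/4$, so $\Omega_\sigma\in\mathcal C_{\rm sm}$.

Let the reward vector at state $i$ be $p_i/2$. The gradient of the objective vanishes at
$$y_i^{\sigma_i}=p_i-2\sigma_i\kappa\tau v\in\Delta_K.$$
By strong concavity, this point is optimal, and the suboptimality of $p$ is at least $\|p-y_i^{\sigma_i}\|^2/8$. So Conditions 1 and 2 hold with $D=\kappa^2\tau^2/4$.

The entries of $y_i^{\sigma_i}$ are at least $1/(4K)$, which gives $\mathrm{KL}(y_i^0\|y_i^1)\lesssim\tau^2$. Condition 3 holds when $\tau$ is a sufficiently small constant times $T^{-1/(K+1)}$. Then $TD\gtrsim T^{(K-1)/(K+1)}$. ∎

### A.4 Proofs of the Corollaries

*Proof of Corollary 1.* By the averaging property in Appendix A.2, the return gap of $\hat\pi$ is at most $R_T/T$. Theorem 1 gives both rates.

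For the last claim, let $Q^*$ and $V^*$ be the optimal regularized value functions. The distribution $\pi_E^s$ maximizes $\langle Q^*(s,\cdot),p\rangle-\Omega(p)$, with value $V^*(s)$. By the performance difference identity, the return gap equals
$$
\mathbb E_{s\sim\rho_{\hat\pi}}\Big[D_\Omega(\hat\pi^s\|\pi_E^s)+\big\langle Q^*(s,\cdot)-\nabla\Omega(\pi_E^s),\ \pi_E^s-\hat\pi^s\big\rangle\Big].
$$
The second term is nonnegative by first-order optimality. ∎

*Proof of Corollary 2.* Run Algorithm 1 with one state, $\gamma=0$ and $\phi_t(a)=e_ax_t^\top$. The demonstrator of round $t$ plays $a_t$. Let $\lambda_t$ be the law of $[\pi_{t,i}]$ for uniform $i$. Given $\omega$, define
$$\Omega(p)=-\frac12\min_z\langle\ell_\omega(z,\cdot),p\rangle .$$
This function belongs to $\mathcal B_K$. Let $g$ be its field from the proof of Theorem 1(a), which has $\varepsilon\lesssim T^{-2/(K+2)}$.

Fix $p$. The function $\langle\ell_\omega(z,\cdot)+2g(p),y\rangle$ is convex in $z$ and linear in $y$. Its minimum over $z$ is nonpositive for every $y\in\Delta_K$. The minimax theorem therefore gives a point $z_\omega(p)$ with
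$$\ell_\omega(z_\omega(p),a)\le-2g_a(p)\qquad\text{for all }a.$$
By Definition 2, this point is a $2\varepsilon$-approximate best response to $p$.

By (5), the forecaster's total loss is at most
$$-2\sum_t\mu_t(g)\le-2\sum_t\Omega(\pi_t)+2|Z(g)|+2T\varepsilon+O(1).$$
Finally,
$$-2\Omega(\pi_t)\le\langle\ell_\omega(Bx_t,\cdot),\pi_t\rangle=\ell_\omega(Bx_t,a_t)+\langle B,u_t\rangle .$$
Lemma 6 bounds $\|\sum_tu_t\|$, and Lemma 1 bounds $|Z(g)|$ as in Theorem 1(a). ∎
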